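\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\REd}{\mathrm{RE}_{\mathrm d}}
\newcommand{\REs}{\mathrm{RE}_{\mathrm s}}
\newcommand{\VO}{\mathrm{VO}}
\allowdisplaybreaks
\begin{document}

\title{Near-Optimal Dynamic Regret for Constrained OCO with Periodic Lagrangian Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online convex optimization (OCO) with long-term constraints, the projection onto the feasible set is often replaced by the minimization of a regularized Lagrangian. We determine, up to logarithmic factors, the dynamic regret that deterministic algorithms can attain with this operation when the losses are strongly convex and smooth and the decisions are updated periodically. We propose an algorithm termed Periodic Anchoring and Gradient Aggregation (PAGA). Let $T$ be the time horizon, $C$ the number of convex constraints, and $P$ one plus the path length of the per-period optimizers. With bounded periods and one Lagrangian step per period, PAGA attains $\tilde O(\min\{\sqrt C P,T^{1/5}P^{4/5}\})$ dynamic regret, $O(\log T)$ static regret, and no constraint violation in any time slot. It does not need to know $P$, and its bounds do not depend on how the period lengths vary. This improves on the $O(\sqrt{TP})$ dynamic regret of Wang, Dong, Liang, and Boudreau, and on the $\tilde O(\min\{CP,T^{1/3}P^{2/3}\})$ bound obtainable from later work. We also prove a matching lower bound for every maximum period length and every number of Lagrangian steps per period.
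\end{abstract}

\begin{IEEEkeywords}
Online convex optimization, long-term constraint, periodic updates, dynamic regret, oracle complexity.
\end{IEEEkeywords}

\section{Introduction}

Many communication and computing systems must commit to a decision before its cost is known, and must then keep that decision for several time slots. Wang, Dong, Liang, and Boudreau \cite{PQGA} modeled this as online convex optimization (OCO) with periodic updates and long-term constraints. Their algorithm, PQGA, never projects onto the set defined by the long-term constraints. Once per period, it minimizes a quadratic plus a weighted sum of the constraint functions. We call this operation a \emph{Lagrangian step}. It decomposes when the problem is separable, and it has a closed form in their precoding application.

Let the path length of the per-period optimizers be $O(T^\nu)$, and let the accumulated squared variation $\Pi_T$ of the period lengths be $O(T^\delta)$. For $\kappa\in[0,\frac12]$, the bounds in \cite{PQGA} are $O(\max\{T^{\frac{1+\nu}2},T^{\delta+\kappa}\})$ on the dynamic regret, $O(\max\{T^{\frac12},T^{\delta+\kappa}\})$ on the static regret, and $O(T^{\frac12-\kappa})$ on the constraint violation. A second dynamic regret bound, $O(\max\{T^\nu,T^\delta\})$, requires the sum $\Pi_\nabla$ of the squared gradients at the optimizers to be $O(T^\nu)$. However, $\Pi_\nabla$ grows linearly when a binding constraint keeps these gradients away from zero. It has therefore remained unclear how well Lagrangian steps can track a constrained optimizer.

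In this paper, we answer this question through the following contributions:
\begin{itemize}
\item We propose Periodic Anchoring and Gradient Aggregation (PAGA). Suppose there are $C$ constraints, each period lasts at most $\Tm$ slots, and $K\ge1$ Lagrangian steps are allowed per period. With $P$ equal to one plus the path length, PAGA has dynamic regret $\tilde O(\Tm P\,\Gamma(P))$, where
\begin{align}
\Gamma(P)\triangleq1+\min\left\{\sqrt{\frac CK},\ K^{-\frac3{10}}\Big(\frac{T}{\Tm P}\Big)^{\frac15}\right\}.\label{Gamma}
\end{align}
The same run has logarithmic static regret and satisfies all constraints in every slot. Neither $\Pi_T$ nor $\Pi_\nabla$ appears in these bounds.

\item We show that for every deterministic algorithm, the dynamic regret plus the constraint violation is $\Omega(\Tm P\,\Gamma(P))$ on some instance. Thus, all exponents in \eqref{Gamma} are exact.

\item As the main tool, we show how to locate a constrained optimizer to distance $r$ with $r^{-2/3}$ Lagrangian steps, up to factors polylogarithmic in $C/r$. The constraints may be nonlinear and nonsmooth. Accelerated dual ascent gives $r^{-1}$.
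\end{itemize}
These results count Lagrangian steps. We do not claim that the remaining arithmetic in PAGA is light, as it includes Gaussian integrals.

\textit{Organization:} Section \ref{related} reviews earlier work, and Section \ref{model} gives the model. Sections \ref{solver} and \ref{paga} present the solver and PAGA. Section \ref{lower} proves the lower bound, Section \ref{discuss} discusses the results, and Section \ref{concl} concludes.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathcal P_{\mathcal Z}$ for the projection onto $\mathcal Z$, $[t]_+=\max\{t,0\}$, and $\KL$ for relative entropy. For a vector $w$, $w^2$ is its entrywise square. The constants in $O(\cdot)$ depend only on those in Assumptions \ref{A1}--\ref{A3}, and $\tilde O(\cdot)$ also hides a fixed power of $\log(2CT)$. Auxiliary symbols are local to their sections.

\section{Related Work}\label{related}

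Table \ref{tab} compares the bounds available with Lagrangian steps.

\begin{table}[t]
\caption{One Lagrangian Step per Period, with $\Tm=O(1)$}\label{tab}
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Reference&Dynamic regret&Static regret&Violation\\\hline\hline
\cite{YN}, per-slot updates&--&$O(\sqrt T)$&$O(1)$\\\hline
\cite{PQGA}, $\Pi_T=O(1)$&$O(\sqrt{TP})$ or $O(P+\Pi_\nabla)$&$O(\sqrt T)$&$O(1)$\\\hline
Known tools, Section \ref{offline}&$\tilde O(\min\{CP,T^{1/3}P^{2/3}\})$&$O(\log T)$&None\\\hline
PAGA&$\tilde O(\min\{\sqrt CP,T^{1/5}P^{4/5}\})$&$O(\log T)$&None\\\hline
Theorem \ref{T-low}&$\Omega(\min\{\sqrt CP,T^{1/5}P^{4/5}\})$&--&Added to regret\\\hline
\end{tabular}
\end{table}

\subsection{Online Learning and OCO}

When projections onto the feasible set are available, gradient descent has $O(\log T)$ static regret for strongly convex losses \cite{HAK}. If the losses are also smooth, it has $O(P)$ regret against the per-slot optimizers \cite{Mok}. Our lower bound shows that the latter guarantee does not carry over to Lagrangian steps uniformly in $C$. Against arbitrary comparator sequences, the rate for strongly convex losses is $\tilde O(T^{1/3}P^{2/3})$ \cite{BW}, and its dependence on the dimension was recently removed \cite{Switch}.

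\subsection{OCO with Long-Term Constraints}

Long-term constraints were introduced in \cite{MJY} to avoid projections. The virtual-queue method of \cite{YN} takes one Lagrangian step per slot, and PQGA extends it to periodic updates. Logarithmic static regret with logarithmic or constant violation was obtained in \cite{Yi,Guo}. Those methods minimize a penalty on the \emph{clipped} constraints. This is a stronger operation, since under Slater's condition a large weight turns it into an exact projection. Feasibility in every slot without projections was achieved in \cite{Mha,HA}, with logarithmic static regret in \cite{Mha}. Our contribution therefore lies in the dynamic regret.

\subsection{Dual Methods and Oracle Complexity}\label{offline}

A cutting-plane method on the dual problem computes an accurate projection in $\tilde O(C)$ iterations \cite{Usm}. Holding the decision during this computation gives $\tilde O(CP)$ dynamic regret. Alternatively, running \cite{Switch} on an exact penalty gives $\tilde O(T^{1/3}P^{2/3})$. These are the best bounds we know how to obtain directly from earlier work.

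Accelerated ascent \cite{Nes} reaches dual error $\zeta$ in about $\zeta^{-1/2}$ steps. The rate $\zeta^{-1/3}$ was recently obtained for functions on the $\ell_1$ ball that are smooth in the \emph{Euclidean} norm \cite{MBGM,Log}, using the small movement of the Steiner points of nested sets \cite{BKLLS}. For our dual function, the Euclidean smoothness constant can be of order $C$. For \emph{bilinear} games, the corresponding dimension-free exponent was attained in \cite{KOS}, matching the lower bound of \cite{KS}.

Our solver borrows Gaussian centers from \cite{BKLLS,MBGM,Log}, the alternation between progress and model updates with dyadic accounting from \cite{KOS}, and second-order corrections of exponential weights from \cite{SL}. Its new element is a reward on the slack of each cut, which pays for the nonlinearity of the constraints. Our lower bound builds on the chains of \cite{Nem,KS}. It embeds many chains in one fixed set of constraints and couples them to the losses.

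\section{Constrained OCO with Periodic Updates}\label{model}

\subsection{OCO Problem Formulation}

We use the model of \cite{PQGA}. The $T\ge2$ slots are divided into periods $i=0,\dots,I-1$ of lengths $T_i\le\Tm\le T$. A decision $x_i$ in a compact convex set $\X_0\subset\mathbb R^n$ is held throughout period $i$. By the end of that period, the decision maker has received the gradient functions $\nabla f_{\tau_i^s}(\cdot)$ of $S_i\ge1$ of its slots. Let $\bar f_i\triangleq\frac1{S_i}\sum_sf_{\tau_i^s}$. The long-term constraint functions are $g=(g^1,\dots,g^C)$, and $\X\triangleq\{x\in\X_0:g(x)\preceq0\}$.

A \emph{Lagrangian step} takes $(y,\lambda)\in\mathbb R^n\times\mathbb R_+^C$ and returns
\begin{align}
y^+=\arg\min_{x\in\X_0}\left\{\tfrac12\|x-y\|^2+\lambda^\top g(x)\right\}\quad\text{and}\quad g(y^+).\label{step}
\end{align}
After completing the square, the per-period problem of PQGA is one such step. An algorithm may take $K$ steps at the beginning of each period, and it has no other access to $g$. Computations that do not involve $g$, such as projections onto $\X_0$, are not counted.

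\begin{assumption}\label{A1}
There are $\varrho,L,D>0$ such that, for all $t$ and $x,y\in\X_0$, $\|\nabla f_t(x)\|\le D$ and
$\varrho\|y-x\|^2\le f_t(y)-f_t(x)-\nabla f_t(x)^\top(y-x)\le L\|y-x\|^2$.
\end{assumption}
\begin{assumption}\label{A2}
Each $g^c$ is convex and $\beta$-Lipschitz on $\X_0$, with $|g^c|\le G$. There are $x'\in\X_0$ and $\epsilon>0$ with $g(x')\preceq-\epsilon\mathbf 1$.
\end{assumption}
\begin{assumption}\label{A3}
The diameter of $\X_0$ is at most $R$.
\end{assumption}

These are implied by the assumptions of \cite{PQGA}, where $\beta$ and $G$ bound the whole vector $g$ in the Euclidean norm. We take these constants, $T$, $\Tm$, and $x'$ as known. Remark \ref{R-slater} treats an unknown $x'$.

Let $g^{\max}(y)\triangleq\max_c[g^c(y)]_+$. By convexity, the usual retraction toward $x'$ satisfies
\begin{align}
\mathcal R(y)\triangleq\frac{\epsilon y+g^{\max}(y)x'}{\epsilon+g^{\max}(y)}\in\X,\qquad\|\mathcal R(y)-y\|\le\frac R\epsilon g^{\max}(y),\qquad\forall y\in\X_0.\label{ret}
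\end{align}

\subsection{Performance Metric}

Let $x_i^\circ$ minimize $\bar f_i$ over $\X$, and let $x^\star$ minimize $\sum_iT_i\bar f_i$ over $\X$. As in \cite{PQGA},
\begin{align*}
\REd(T)\triangleq\sum_iT_i\big(\bar f_i(x_i)-\bar f_i(x_i^\circ)\big),\qquad
\REs(T)\triangleq\sum_iT_i\big(\bar f_i(x_i)-\bar f_i(x^\star)\big),
\end{align*}
and $\VO^c(T)\triangleq\sum_iT_ig^c(x_i)$. The path length is $\Pi\triangleq\sum_{i=0}^{I-2}\|x_{i+1}^\circ-x_i^\circ\|$.

\section{The Anchor Solver}\label{solver}

In this section, we show how to approximate a single optimizer $x_i^\circ$. PAGA will use such approximations as anchors.

\subsection{Solver Description}

We start from a normalized problem. Let $\mathcal Y$ be compact and convex, and let $\phi^0,\dots,\phi^C:\mathcal Y\to[-1,1]$ be $1$-Lipschitz and $1$-strongly convex. Let $\Sigma\subset\mathbb R^{C+1}$ be the probability simplex. A \emph{query} at $\lambda\in\Sigma$ returns the minimizer $y(\lambda)$ of $\lambda^\top\phi$ and the vector $\phi(y(\lambda))$. Put $d(\lambda)=\lambda^\top\phi(y(\lambda))$ and $d^*=\max_\Sigma d$. By the minimax theorem, $d^*$ is the minimum of $\max_c\phi^c$, attained at some $y^*$. Strong convexity gives
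\begin{align}
\tfrac12\|y(\lambda)-y^*\|^2\le\lambda^\top\phi(y^*)-d(\lambda)\le d^*-d(\lambda).\label{dist}
\end{align}

The solver keeps a point $\bar\lambda$, initially arbitrary, and a bound $\bar d\ge d^*$, initially $1$. It works in stages. At the start of a stage, set $\Delta=(\bar d-d(\bar\lambda))/3\le2/3$, and subtract $d(\bar\lambda)+\Delta$ from every $\phi^c$ for the duration of the stage. Then $|\phi^c|\le2$, $d(\bar\lambda)=-\Delta$, and $\bar d=2\Delta$. The stage either raises $d(\bar\lambda)$ to at least $0$ or shows that $d^*<\Delta$. In both cases, the gap $\bar d-d(\bar\lambda)$ loses at least a third.

The parameters of the stage are
\begin{align*}
\rho=\Delta^{2/3},\quad\sigma=\frac1{68h^2},\quad\theta=\frac{2h\sigma^2}\rho,\quad
\bar s=\frac{1+\ln(C+1)}{\theta\Delta}=\frac{2312h^3(1+\ln(C+1))}{\Delta^{1/3}},
\end{align*}
where $h\ge12$ is the least integer with $e^{-h}\le\Delta/16$ and $2^h>\bar s+1$. Thus $h=O(\log(2C/\Delta))$. A stage uses three operations.

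\subsubsection{Probes}
Let $\mathcal B=\{y\in\mathcal Y:\bar\lambda^\top\phi(y)\le d(\bar\lambda)+\rho^2/8\}$ for the current $\bar\lambda$. By strong convexity, its diameter is at most $\rho$.

\begin{lemma}\label{L-probe}
For any $\lambda\in\Sigma$, a \emph{probe} of $O(\log(2/\Delta))$ queries produces one of the following:
\begin{enumerate}
\item[(i)] a point $\lambda'\in\Sigma$ with $d(\lambda')\ge\min\{0,d(\bar\lambda)+\rho^2/16\}$;
\item[(ii)] a point $y\in\mathcal B$ and the vector $\phi(y)$, such that $\lambda^\top\phi(y)<0$ and $\lambda^\top(\phi(y)-\phi(y'))\le\Delta/4$ for all $y'\in\mathcal B$.
\end{enumerate}
\end{lemma}
\textit{Proof:} Let $\lambda_\alpha=(1-\alpha)\bar\lambda+\alpha\lambda$, $y_\alpha=y(\lambda_\alpha)$, and $\psi(\alpha)=\bar\lambda^\top\phi(y_\alpha)-d(\bar\lambda)$. By strong convexity,
\begin{align*}
\|y_\alpha-y_{\alpha'}\|^2\le(\lambda_\alpha-\lambda_{\alpha'})^\top(\phi(y_{\alpha'})-\phi(y_\alpha))\le2|\alpha-\alpha'|\,\|y_\alpha-y_{\alpha'}\|.
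\end{align*}
Hence $\psi$ is $2$-Lipschitz, with $\psi(0)=0$. If $\psi(1)\le\rho^2/8$, take $\alpha=1$. Otherwise, bisection finds $\alpha$ with $0\le\rho^2/8-\psi(\alpha)\le\rho^2\Delta/128$. Then $\psi(\alpha)\ge\rho^2/16$, and so $\alpha\ge\rho^2/32$. In either case $y_\alpha\in\mathcal B$, and its optimality gives, for $y'\in\mathcal B$,
\begin{align*}
\alpha\lambda^\top(\phi(y_\alpha)-\phi(y'))\le(1-\alpha)\bar\lambda^\top(\phi(y')-\phi(y_\alpha))\le\alpha\Delta/4.
\end{align*}
If $\lambda^\top\phi(y_\alpha)<0$, we have (ii). Otherwise $d(\lambda_\alpha)\ge(1-\alpha)(d(\bar\lambda)+\psi(\alpha))$, which gives (i). \hfill$\blacksquare$

\subsubsection{Cuts}
A \emph{state} $Z=(\mathcal K,b,W)$ consists of a nonempty closed convex set $\mathcal K\subseteq\Sigma$, a vector $b$, and a matrix $W$ with $C+1$ rows. Define
\begin{align}
\Psi_Z(\xi)=\max_{\mu\in\mathcal K}\Big\{\mu^\top(b+\sigma W\xi)-\sum_c\mu^c\ln\mu^c\Big\},\label{Psi}
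\end{align}
and let $\lambda_Z(\xi)$ be the unique maximizer. For a standard Gaussian vector $\xi$, the \emph{center} of $Z$ is $\lambda_Z=\E\lambda_Z(\xi)$ and its \emph{potential} is $\Phi_Z=\E\Psi_Z(\xi)$. Neither requires a query. The \emph{cut} of $Z$ at $y$ is
\begin{align*}
Z\oplus y=\big(\{\mu\in\mathcal K:\mu^\top\phi(y)\ge\Delta\},\ b+\theta\phi(y),\ W\big).
\end{align*}

\subsubsection{Model Updates}
The $s$-th model update receives points $y,y'$ with $\|y-y'\|\le\rho$. It sets $u_s=(y-y')/\rho$ and $v_s=(\phi(y)-\phi(y'))/\rho$, and it fits a linear model to each coordinate:
\begin{align}
V_s^c=\min_{\|a\|\le1}\Big\{\|a\|^2+\sum_{l\le s}(v_l^c-a^\top u_l)^2\Big\}.\label{fit}
\end{align}
Let $A_s$ be the matrix whose rows are the minimizers $a_s^c$, with $A_0=0$ and $V_0=0$. The prediction error $w_s=v_s-A_{s-1}u_s$ satisfies $\|w_s\|_\infty\le2$. Let $s^-$ be $s$ with its lowest nonzero binary digit cleared, and let $M_s=A_s-A_{s^-}$ have rows $M_s^c$. The update appends the columns of $M_s$ to $W$ and subtracts $\sigma^2(\frac12\|M_s^c\|^2+(w_s^c)^2)$ from each $b^c$.

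A stage is given in Algorithm \ref{alg1}. We call each pass through its outer loop an \emph{episode}. Since $\bar\lambda$ is fixed within an episode, its points $y_j$ lie in the same set $\mathcal B$.

\begin{algorithm}[t]
\caption{One Stage of the Anchor Solver}\label{alg1}
\begin{algorithmic}[1]
\STATE Set $s=0$ and $Z=(\Sigma,0,W)$, where $W$ has no columns.
\WHILE{$d(\bar\lambda)<0$ and $s\le\bar s$}
\STATE Set $Z_0=Z$.
\FOR{$j=1,2,\dots$}
\STATE Probe $\lambda_{Z_{j-1}}$. In case (i), set $\bar\lambda=\lambda'$ and \emph{abandon} the episode, leaving $Z$ unchanged.
\STATE In case (ii), call the point $y_j$ and set $Z_j=Z_{j-1}\oplus y_j$. If its set is empty, stop and report $d^*<\Delta$. Otherwise, set $\gamma_j=\lambda_{Z_j}^\top\phi(y_j)\in[\Delta,2]$.
\STATE If $j\ge2$ and $\gamma_j\le2\gamma_{j-1}$, \emph{complete} the episode: increase $s$ by one, and let $Z$ be the model update of $Z_j$ with the pair $(y_{j-1},y_j)$.
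\ENDFOR
\ENDWHILE
\STATE Return $\bar\lambda$ if $d(\bar\lambda)\ge0$. Otherwise, report $d^*<\Delta$.
\end{algorithmic}
\end{algorithm}

\subsection{Bounding the Number of Lagrangian Steps}

We use two standard facts on relative entropy. First, the objective in \eqref{Psi} is a constant minus a relative entropy. By the Pythagorean inequality for convex sets \cite{Csi},
\begin{align}
\mu^\top(b+\sigma W\xi)-\sum_c\mu^c\ln\mu^c\le\Psi_Z(\xi)-\KL(\mu\|\lambda_Z(\xi)),\quad\forall\mu\in\mathcal K.\label{pyth}
\end{align}
Second, for $\mu,\lambda\in\Sigma$ and any vector $z$, Jensen's inequality gives
\begin{align}
\mu^\top z\le\KL(\mu\|\lambda)+\ln\sum_c\lambda^ce^{z^c}.\label{DV}
\end{align}
Suppose $\|z\|_\infty\le1$. Apply \eqref{DV} to $z$ and to $-z^2$, using $e^t\le1+t+t^2$ on $[-1,1]$ and $e^{-t}\le1-t/2$ on $[0,1]$. This yields
\begin{align}
(\mu-\lambda)^\top z\le\KL(\mu\|\lambda)+\lambda^\top z^2,\qquad\lambda^\top z^2\le2\KL(\mu\|\lambda)+2\mu^\top z^2.\label{DV2}
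\end{align}

We first show that, in the directions represented by $W$, the movement of the center under a cut is bounded \emph{linearly} in the change of the potential.

\begin{lemma}\label{L-cut}
Let $Z'=Z\oplus y$ be a state, $\gamma=\lambda_{Z'}^\top\phi(y)$, and $X=\Phi_Z-\Phi_{Z'}+\theta\gamma$. Then $\KL(\lambda_{Z'}\|\lambda_Z)\le X$. Moreover, if $\|\eta\|\le\sqrt h$ and $\|W\eta\|_\infty\le1$, then
\begin{align*}
\sigma(\lambda_{Z'}-\lambda_Z)^\top W\eta\le2h(X+\theta\gamma)+\sigma\Delta/4.
\end{align*}
\end{lemma}
\textit{Proof:} Let $F=\Psi_{Z'}-\Psi_Z$ and $X(\xi)=\theta\lambda_{Z'}(\xi)^\top\phi(y)-F(\xi)$, so that $\E X(\xi)=X$. By \eqref{pyth}, $X(\xi)\ge\KL(\lambda_{Z'}(\xi)\|\lambda_Z(\xi))$. The first claim follows from the joint convexity of $\KL$. Since $X(\xi)$ and $\lambda_{Z'}(\xi)^\top\phi(y)$ are nonnegative, we also have $\E|F|\le X+\theta\gamma$.

Assume $\eta\ne0$. The derivative of $F$ along $\eta$ is $\partial_\eta F=\sigma(\lambda_{Z'}(\xi)-\lambda_Z(\xi))^\top W\eta$, so $|\partial_\eta F|\le2\sigma$. Let $t=\eta^\top\xi/\|\eta\|$ and $\chi(t)=\min\{1,[\sqrt{2h}+1-|t|]_+\}$. Then
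\begin{align*}
\E\,\partial_\eta F&\overset{(a)}=\|\eta\|\,\E\big[F\,(t\chi(t)-\chi'(t))\big]+\E\big[(1-\chi(t))\partial_\eta F\big]
\overset{(b)}\le\sqrt h(\sqrt{2h}+2)\,\E|F|+4\sigma e^{-h},
\end{align*}
where $(a)$ is Gaussian integration by parts, and $(b)$ uses $\Pr\{|t|>\sqrt{2h}\}\le2e^{-h}$. The claim follows from $h\ge12$ and $e^{-h}\le\Delta/16$. \hfill$\blacksquare$

\begin{lemma}\label{L-model}
After $s<2^h$ model updates, the following statements hold.
\begin{enumerate}
\item[(i)] If $\|u\|\le1$, then $A_su=W\eta$ for some $\eta$ with $\|\eta\|\le\sqrt h$, and $\|W\eta\|_\infty\le1$.
\item[(ii)] The model updates have subtracted at most $h\sigma^2V_s^c$ from $b^c$.
\end{enumerate}
\end{lemma}
\textit{Proof:} The sum $A_s=M_s+M_{s^-}+\cdots$ has at most $h$ terms, and the rows of $A_s$ lie in the unit ball. This gives (i).

The objective in \eqref{fit} is $2$-strongly convex, and its terms are nonnegative. Hence, for $l'<l$,
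\begin{align*}
V_l^c-V_{l'}^c\ge\|a_l^c-a_{l'}^c\|^2+(v_l^c-u_l^\top a_l^c)^2.
\end{align*}
For $l'=l-1$, the right side is at least $(w_l^c)^2/2$, so $\sum_{l\le s}(w_l^c)^2\le2V_s^c$. For $l'=l^-$, it is at least $\|M_l^c\|^2$. The intervals $(l^-,l]$ have at most $h$ different lengths, and those of equal length are disjoint. Thus $\sum_{l\le s}\|M_l^c\|^2\le hV_s^c$. Since $h/2+2\le h$, we have (ii). \hfill$\blacksquare$

The values $V_s^c$ can be large because $\phi$ is nonlinear. The next lemma shows that the terms $\theta\phi(y)$ added by the cuts compensate for this.

\begin{lemma}\label{L-floor}
If $d^*\ge\Delta$, then no cut produces an empty set, and $\Phi_Z\ge-1$ after every episode.
\end{lemma}
\textit{Proof:} Let $\lambda_*$ maximize $d$. Since $\lambda_*^\top\phi(y)\ge d^*\ge\Delta$ on $\mathcal Y$, it survives every cut. By \eqref{dist}, $y(\lambda_*)=y^*$. Extend each $\phi^c$ to a convex $1$-Lipschitz function on the whole space. The optimality of $y^*$ gives subgradients $a^c\in\partial\phi^c(y^*)$ with $\|a^c\|\le1$ and $\sum_c\lambda_*^c(y-y^*)^\top a^c\ge0$ on $\mathcal Y$. Therefore,
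\begin{align*}
B^c(y)\triangleq\phi^c(y)-\phi^c(y^*)-(y-y^*)^\top a^c\ge0,\qquad\lambda_*^\top B(y)\le\lambda_*^\top\phi(y)-d^*\le\lambda_*^\top\phi(y).
\end{align*}
For the pair $(y,y')$ of update $l$, we have $v_l^c-u_l^\top a^c=(B^c(y)-B^c(y'))/\rho$. Its absolute value is at most $2$, so its square is at most $2(B^c(y)+B^c(y'))/\rho$. Substituting $a^c$ into \eqref{fit} gives
\begin{align*}
h\sigma^2\lambda_*^\top V_s\le h\sigma^2+\theta\sum_{\text{pairs}}\lambda_*^\top(\phi(y)+\phi(y')).
\end{align*}
Both points of each pair were used in cuts of the corresponding completed episode, and all other cuts also increase $\lambda_*^\top b$. By Lemma \ref{L-model}(ii), $\lambda_*^\top b\ge-h\sigma^2\ge-1$. Taking $\mu=\lambda_*$ in \eqref{Psi} gives $\Phi_Z\ge-1$. \hfill$\blacksquare$

\begin{lemma}\label{L-drop}
Every completed episode decreases $\Phi_Z$ by at least $\theta\Delta$.
\end{lemma}
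\textit{Proof:} Suppose the episode ends at index $j$ with update $s$. Write $\lambda_l=\lambda_{Z_l}$, $w=w_s$, and $\gamma=\gamma_{j-1}$. Let $X_l\ge0$ be the quantity of Lemma \ref{L-cut} for the cut at $y_l$. Put $X=\sum_{l\le j}X_l$ and $Y=\frac{\sigma^2}2\lambda_j^\top w^2$. The stopping rule implies $\sum_{l\le j}\gamma_l\le4\gamma$. Hence the cuts decrease the potential by at least $X-4\theta\gamma$.

Let $\xi'$ be the Gaussian coordinates added by the model update. By \eqref{pyth} and \eqref{DV}, this update changes $\Psi$ by at most
\begin{align*}
\ln\sum_c\lambda_{Z_j}^c(\xi)\exp\Big(\sigma M_s^c\xi'-\tfrac{\sigma^2}2\|M_s^c\|^2-\sigma^2(w^c)^2\Big).
\end{align*}
By Jensen's inequality, its expectation is at most $\ln\sum_c\lambda_j^ce^{-\sigma^2(w^c)^2}\le-Y$. The total decrease is thus at least $X+Y-4\theta\gamma$, and it suffices to show that $X+Y\ge5\theta\gamma$.

The points $y_{j-1}$ and $y_j$ come from probing $\lambda_{j-2}$ and $\lambda_{j-1}$, respectively. By Lemma \ref{L-probe}(ii),
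\begin{align}
\rho(\lambda_{j-1}-\lambda_{j-2})^\top v_s=\gamma-\lambda_{j-1}^\top\phi(y_j)-\lambda_{j-2}^\top(\phi(y_{j-1})-\phi(y_j))\ge\gamma-\Delta/4.\label{move}
\end{align}
Split $v_s=A_{s-1}u_s+w$. Lemmas \ref{L-cut} and \ref{L-model}(i) give
\begin{align*}
\sigma(\lambda_{j-1}-\lambda_{j-2})^\top A_{s-1}u_s\le2h(X+\theta\gamma)+\sigma\Delta/4.
\end{align*}
With $z=\sigma w$, apply the first inequality of \eqref{DV2} once and the second twice:
\begin{align*}
\sigma(\lambda_{j-1}-\lambda_{j-2})^\top w\le X_{j-1}+\sigma^2\lambda_{j-2}^\top w^2\le3X_{j-1}+4X_j+8Y.
\end{align*}
Substituting both bounds into \eqref{move}, and using $\Delta\le\gamma$, $\rho\le1$, and $h\ge12$, we obtain
\begin{align*}
17h\theta\gamma=\frac{\sigma\gamma}{2\rho}\le3h(X+Y)+2h\theta\gamma.
\end{align*}
Hence $X+Y\ge5\theta\gamma$. \hfill$\blacksquare$

We now return to the original constraints.

\begin{theorem}\label{T-solver}
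Given $\nabla\bar f_i(\cdot)$ and $0<r\le R/2$, a point of $\X_0$ within distance $r$ of $x_i^\circ$ can be found deterministically with
$O\big(\min\{C,(R/r)^{2/3}\}\log^7(CR/r)\big)$ Lagrangian steps.
\end{theorem}
\textit{Proof:} We first solve the normalized problem to dual error $\zeta\le1/2$. The potential starts each stage at $\ln(C+1)$. If $d^*\ge\Delta$, Lemmas \ref{L-floor} and \ref{L-drop} allow no empty set and at most $\bar s$ completed episodes. Hence every report of Algorithm \ref{alg1} is correct.

At most $\bar s+1$ episodes are completed, and at most $\lceil16\Delta/\rho^2\rceil=\lceil16\Delta^{-1/3}\rceil$ are abandoned. An episode has $O(\log(2/\Delta))$ probes, since $\gamma_j\in[\Delta,2]$ more than doubles while the episode continues. Summing over the stages with $3\Delta>\zeta$ gives $O(\zeta^{-1/3}\log^6(C/\zeta))$ queries.

Alternatively, $\phi(y(\lambda))$ is a supergradient of $d$, which is concave on a $C$-dimensional simplex and takes values in $[-1,1]$. For such a function, the center of gravity method has error at most $2(1-1/e)^{t/C}$ after $t$ queries \cite[Theorem 2.1]{Bub}. We use whichever method has the smaller query bound.

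Next, fix $x\in\X_0$. Let $z=x-\nabla\bar f_i(x)/(2L)$ and $x^+=\mathcal P_\X(z)$. The function $\frac12\|y-z\|^2$ is $R'$-Lipschitz on $\X_0$, where $R'=R+D/(2L)$. Set $g^0=0$ and
\begin{align*}
\phi^c(y)=\tfrac12\|y-z\|^2+(R'R/\epsilon)g^c(y),\qquad c=0,\dots,C.
\end{align*}
By \eqref{ret}, $\max_c\phi^c(y)\ge\frac12\|\mathcal R(y)-z\|^2$, with equality on $\X$. Hence $x^+$ minimizes $\max_c\phi^c$ over $\X_0$. For a large enough constant $H_0$, the functions $H_0^{-2}\phi^c(H_0\,\cdot)$ are normalized, and a query is one Lagrangian step. By \eqref{dist}, a dual error of order $r^2$ yields a point of $\X_0$ within $\varrho r/(4L)$ of $x^+$.

Finally, $x^+$ minimizes $\nabla\bar f_i(x)^\top(y-x)+L\|y-x\|^2$ over $\X$. Therefore,
\begin{align*}
\bar f_i(x_i^\circ)\le\bar f_i(x^+)&\overset{(a)}\le\bar f_i(x)+\nabla\bar f_i(x)^\top(x_i^\circ-x)+L\|x_i^\circ-x\|^2-L\|x_i^\circ-x^+\|^2\\
&\overset{(b)}\le\bar f_i(x_i^\circ)+(L-\varrho)\|x_i^\circ-x\|^2-L\|x_i^\circ-x^+\|^2,
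\end{align*}
where $(a)$ uses smoothness and the optimality of $x^+$, and $(b)$ uses strong convexity. Thus $\|x^+-x_i^\circ\|\le(1-\frac\varrho{2L})\|x-x_i^\circ\|$. After $t$ approximate iterations, the error is at most $(1-\frac\varrho{2L})^tR+r/2$, so $O(\log(R/r))$ iterations suffice. \hfill$\blacksquare$

\section{The Periodic Anchoring and Gradient Aggregation (PAGA) Algorithm}\label{paga}

An anchor that takes $m$ periods to compute is out of date when it arrives, and playing it can cost $m$ times the path length. PAGA reduces this factor to about $\sqrt m$ by learning a correction around the anchor.

\subsection{PAGA Algorithm Description}

We group consecutive periods into \emph{frames}. Frame $k$ closes as soon as its duration $U_k$ reaches $3\Tm$. It therefore contains at least three periods, and $U_k<4\Tm$. Let $N\le T/\Tm$ be the number of closed frames, and let $F_k=U_k^{-1}\sum_iT_i\bar f_i$, summed over the periods of frame $k$. Put
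\begin{align*}
\Lambda=DR/\epsilon,\qquad H=D+\Lambda\beta+2\varrho R,\qquad E=\lceil\log_2T\rceil.
\end{align*}
PAGA is given in Algorithm \ref{alg2}. It combines the proposals $y_k^e\in\X_0$ of experts $e=0,\dots,E$ through a shared quadratic surrogate $\ell_k$, in the manner of \cite{MG}.

\begin{algorithm}[t]
\caption{The PAGA Algorithm}\label{alg2}
\begin{algorithmic}[1]
\STATE Set $\pi_1^0=1/2$ and $\pi_1^e=1/(2E)$ for $e\ge1$. In each frame $k$, do:
\STATE \emph{First period.} Set $y_k=\sum_e\pi_k^ey_k^e$. Obtain $g(y_k)$ from the step $(y_k,0)$. Play $\hat x_k=\mathcal R(y_k)$ throughout the frame.
\STATE \emph{Second period.} If $g^{\max}(y_k)=0$, set $q_k=0$. Otherwise, take a step from $y_k$ with multiplier $1/T$ on a most violated constraint and $0$ on the others, and set $q_k=T(y_k-y_k^+)$.
\STATE \emph{Third period.} Give all $K$ steps to the solver of the expert $e\ge1$ with $e\equiv k\pmod E$.
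\STATE \emph{End of frame.} Set $p_k=\nabla F_k(y_k)+\Lambda q_k$ and
$\ell_k(u)=\frac{U_k}{4\Tm}\big[p_k^\top(u-y_k)+\varrho\|u-y_k\|^2\big]$.
\STATE Update the experts, and set $\pi_{k+1}^e\propto\pi_k^e\exp(-\varrho\,\ell_k(y_k^e)/H^2)$.
\end{algorithmic}
\end{algorithm}

Expert $0$ starts at $x'$ and uses $y_{k+1}^0=\mathcal P_{\X_0}(y_k^0-\nabla\ell_k(y_k^0)/(\varrho k))$.

Expert $e\ge1$ works at accuracy $r_e=R2^{-e}$. By Theorem \ref{T-solver}, there is a known $B\ge1$, with $B=\tilde O(1)$, such that $B_e=\lceil B\min\{C,2^{2e/3}\}\rceil$ steps suffice for this accuracy. The expert divides the frames into \emph{blocks} of length $m_e=E\lceil B_e/K\rceil$, so its solver receives at least $B_e$ steps per block. In each block after the first, the solver is run on the loss of the last period before that block. Its output is the anchor for the next block. The first two anchors are $x'$.

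In a block with anchor $z$, the expert starts from $v=0$ and $b=r_e$, and it uses
\begin{align}
\tilde y_k&=z+b_kv_k,&y_k^e&=\mathcal P_{\X_0}(\tilde y_k),&a_k&=\frac{\nabla\ell_k(y_k^e)+Hn_k}{4H\sqrt{m_e}},\notag\\
v_{k+1}&=\mathcal P_{\{\|v\|\le1\}}(v_k-a_k),&b_{k+1}&=b_k(1-a_k^\top v_k).\label{local}
\end{align}
Here $n_k$ is the unit vector along $\tilde y_k-y_k^e$, or $0$ if the two points coincide. The split into a direction and a magnitude, and the treatment of $\X_0$, follow \cite{CO}. These updates take no Lagrangian steps.

\subsection{Regret and Constraint Violation Bounds of PAGA}

We first reduce the regret of PAGA to the surrogate regret of any one expert.

\begin{lemma}\label{L-sur}
Each $\ell_k$ is $\varrho$-strongly convex, with $\|\nabla\ell_k\|\le H$ on $\X_0$. For any expert $e$ and any $u_1,\dots,u_N\in\X$,
\begin{align*}
\sum_kU_k\big(F_k(\hat x_k)-F_k(u_k)\big)\le4\Tm\Big[\sum_k\big(\ell_k(y_k^e)-\ell_k(u_k)\big)+\frac{H^2}\varrho\ln\frac1{\pi_1^e}\Big]+\Lambda\beta^2.
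\end{align*}
\end{lemma}
\textit{Proof:} Suppose constraint $c$ is selected in frame $k$. Optimality in \eqref{step} gives
\begin{align}
g^c(u)\ge g^c(y_k^+)+q_k^\top(u-y_k^+),\quad\forall u\in\X_0.\label{sub}
\end{align}
Taking $u=y_k$ shows that $\|q_k\|\le\beta$, and hence $g^c(y_k)\le g^c(y_k^+)+\beta^2/T$. Taking $u=u_k$ then gives
$g^{\max}(y_k)\le q_k^\top(y_k-u_k)+\beta^2/T$. This also holds when no constraint is selected. The first claim follows from $\|q_k\|\le\beta$ and $3/4\le U_k/(4\Tm)\le1$. By \eqref{ret} and Assumption \ref{A1},
\begin{align*}
F_k(\hat x_k)-F_k(u_k)\le F_k(y_k)-F_k(u_k)+\Lambda g^{\max}(y_k)\le\frac{4\Tm}{U_k}\big(\ell_k(y_k)-\ell_k(u_k)\big)+\frac{\Lambda\beta^2}T.
\end{align*}
Let $\eta=\varrho/H^2$. Since $\nabla^2\ell_k\succeq\eta\nabla\ell_k\nabla\ell_k^\top$, the function $\exp(-\eta\ell_k)$ is concave on $\X_0$. Thus $\exp(-\eta\ell_k(y_k))\ge\sum_{e'}\pi_k^{e'}\exp(-\eta\ell_k(y_k^{e'}))$. Multiplying over $k$ gives $\sum_k(\ell_k(y_k)-\ell_k(y_k^e))\le\eta^{-1}\ln(1/\pi_1^e)$, and the lemma follows. \hfill$\blacksquare$

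\begin{lemma}\label{L-block}
Number the frames in a block of expert $e\ge1$ as $1,\dots,m$, where $m\le m_e$, and let $z$ be its anchor. For any $u_1,\dots,u_m\in\X_0$, put $\omega=r_e+\|u_1-z\|+\sum_{k<m}\|u_{k+1}-u_k\|$. Then
\begin{align*}
\sum_k\big(\ell_k(y_k^e)-\ell_k(u_k)\big)\le4H\sqrt{m_e}\,\omega\big(3+\ln(\omega/r_e)\big).
\end{align*}
\end{lemma}
\textit{Proof:} We have $n_k^\top(y_k^e-u_k)\ge0$ and $(\nabla\ell_k(y_k^e)+Hn_k)^\top(\tilde y_k-y_k^e)\ge0$. Let $\tilde u_k=(u_k-z)/\omega$ and $c_k=a_k^\top v_k$. By convexity,
\begin{align}
\frac{\ell_k(y_k^e)-\ell_k(u_k)}{4H\sqrt{m_e}}\le a_k^\top(\tilde y_k-u_k)=\omega a_k^\top(v_k-\tilde u_k)+(b_k-\omega)c_k.\label{split}
\end{align}
Note that $\|\tilde u_k\|\le1$ and $\sum_kc_k^2\le\sum_k\|a_k\|^2\le1/4$. Summing the inequality $2a_k^\top(v_k-\tilde u_k)\le\|v_k-\tilde u_k\|^2-\|v_{k+1}-\tilde u_k\|^2+\|a_k\|^2$ yields
\begin{align*}
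\sum_ka_k^\top(v_k-\tilde u_k)\le\tfrac12\|\tilde u_1\|^2+2\sum_{k<m}\|\tilde u_{k+1}-\tilde u_k\|+\tfrac18\le\tfrac{17}8.
\end{align*}
From \eqref{local}, $\sum_kb_kc_k=r_e-b_{m+1}$. Since $\ln(1-c)\ge-c-c^2$ for $|c|\le1/2$,
\begin{align*}
\sum_k(b_k-\omega)c_k\le r_e-b_{m+1}+\omega\ln\frac{b_{m+1}}{r_e}+\frac\omega4\le\omega\ln\frac\omega{r_e}+\frac\omega4,
\end{align*}
where the last step maximizes over $b_{m+1}>0$. Substituting both bounds into the sum of \eqref{split} completes the proof. \hfill$\blacksquare$

\subsubsection{Bounding the Dynamic Regret}
Our main result is the following.

\begin{theorem}\label{T-dyn}
For any $K\ge1$ and any sequence of period lengths, PAGA satisfies
\begin{align*}
\REd(T)=\tilde O\big(\Tm P\,\Gamma(P)\big),\qquad P=1+\Pi.
\end{align*}
\end{theorem}
\textit{Proof:} Let $u_k$ be the optimizer $x_i^\circ$ of the last period in frame $k$. Replacing each optimizer in frame $k$ by $u_k$, for all $k$, changes the regret by at most $4D\Tm\Pi$. An unfinished last frame contributes at most $3DR\Tm$.

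Fix $e\ge1$. From the third block on, the anchor is within $r_e$ of the last $u_k$ from two blocks earlier. Hence $\omega$ in Lemma \ref{L-block} is at most $2r_e$ plus the path length over the current and previous blocks. The first two blocks each need an additional $R$. The values $\omega$ therefore sum to at most $2r_e(N/m_e+1)+2R+2\Pi$. Also, $\omega/r_e\le4T^2$. Lemmas \ref{L-sur} and \ref{L-block} give
\begin{align}
\REd(T)=\tilde O\Big(\Tm\sqrt{m_e}\,\big(P+r_eN/m_e\big)\Big).\label{master}
\end{align}

Let $\mu=(KT/(\Tm P))^{2/5}$. We choose $e$ in two cases.

\textit{1) $\mu\ge\min\{C,2^{2E/3}\}$:} Take $e=E$. Then $r_eN\le R$ and $B_e=\tilde O(\min\{C,\mu\})$.

\textit{2) $\mu<\min\{C,2^{2E/3}\}$:} Take the least $e\ge1$ with $2^{2e/3}\ge\mu$. Then $\mu\le B_e=\tilde O(1+\mu)$. Since $m_e\ge\mu/K$ and $r_e\le R\mu^{-3/2}$, we have $r_eN/m_e\le RKN\mu^{-5/2}\le RP$.

In both cases, $m_e=\tilde O(1+\min\{C,\mu\}/K)=\tilde O(\Gamma(P)^2)$. Substituting into \eqref{master} proves the theorem. \hfill$\blacksquare$

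\subsubsection{Bounding the Static Regret and the Constraint Violation}
The same run has the following guarantees.

\begin{theorem}\label{T-stat}
Every decision of PAGA lies in $\X$, so $\VO^c(T)\le0$ for all $c$. Moreover,
\begin{align*}
\REs(T)\le\frac{2H^2\Tm}\varrho\Big(3+\ln\frac T\Tm\Big)+\Lambda\beta^2+3DR\Tm.
\end{align*}
\end{theorem}
\textit{Proof:} Feasibility follows from \eqref{ret}. For $N\ge1$ losses that are $\varrho$-strongly convex with gradients bounded by $H$, projected gradient descent with steps $1/(\varrho k)$ has static regret at most $\frac{H^2}{2\varrho}(1+\ln N)$ \cite[Theorem 1]{HAK}. Apply Lemma \ref{L-sur} with $e=0$ and $u_k=x^\star$, and add the unfinished frame. \hfill$\blacksquare$

\section{A Matching Lower Bound}\label{lower}

We now show that Theorem \ref{T-dyn} is tight up to logarithmic factors, even if the constraints need only hold in the long term.

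\begin{theorem}\label{T-low}
Let $C,K,I,\Tm$ be positive integers, $T=I\Tm$, and $1\le P\le I$. Let $\X_0$ be the product of the unit ball of $\mathbb R^{8KI}$ and $[-1,1]$. For every deterministic algorithm with $K$ Lagrangian steps per period, there is an instance with $T_i=\Tm$, complete feedback, and $\Pi\le P$, such that
\begin{align*}
\REd(T)+\max_c[\VO^c(T)]_+\ge\Tm P\,\Gamma(P)/240.
\end{align*}
The instance satisfies Assumptions \ref{A1}--\ref{A3} with absolute constants and $x'=(0,1)$.
\end{theorem}
\textit{Proof:} Write a decision as $(x,s)$. The loss will be constant within each period. Let
\begin{align*}
m=\big\lfloor\min\{C/(4K),\ (I/P)^{2/5}K^{-3/5}\}\big\rfloor,\qquad\text{so that}\quad\Gamma(P)\le1+2\sqrt{m+1}.
\end{align*}
If $m=0$, take $g\equiv-\mathbf 1$ and the losses $\frac12\|x\|^2+\frac12(s\pm\frac12)^2$. In the first $\lfloor P\rfloor$ periods, choose the sign that is worse for the decision, and keep the last sign afterwards. Then $\Pi\le P$ and $\REd(T)\ge\Tm P/16$, which suffices.

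Now let $m\ge1$, $k=Km$, and $r=Pm/(30I)$. Then $4k\le C$ and
\begin{align}
rk^{3/2}\le1/30.\label{small}
\end{align}
Divide the periods into $\lceil I/m\rceil$ phases of $m$ periods, the last possibly shorter. The optimizer will be constant in each phase. Every loss in the phase will test a new coordinate of it, while a chain of length $k$ hides the untested coordinates.

\textit{1) The constraints:} Phase $p$ uses vectors $q_p$, $u_{p,1},\dots,u_{p,k}$, and $z_{p,1},\dots,z_{p,m}$. Over all phases, these form one orthonormal family. Phase $p$ also uses orthonormal vectors $w_{p,1},\dots,w_{p,k-1}\in\mathbb R^{2k}$. All of them are chosen in part 3. With $\xi_p=x-10rq_p$, define
\begin{align*}
A_p=\frac12\sum_{j<k}w_{p,j}(u_{p,j}-u_{p,j+1})^\top,\qquad
\psi_p(x)=\Big(u_{p,k}-\frac1{4\sqrt{km}}\sum_tz_{p,t}\Big)^{\!\top}\xi_p-\frac{3r}{4\sqrt k}.
\end{align*}
Note that $\|A_p\|\le1$ and $\psi_p(x)<2\|\xi_p\|$.

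Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Let $\varphi_p(x)=\chi(\|\xi_p\|/r)A_p\xi_p$. For an absolute constant $a\ge8$, each coordinate $\varphi_p^c$ has gradient norm at most $a$ and Hessian norm at most $2a/(3r)$. Its Hessian vanishes outside the shell $3r\le\|\xi_p\|\le4r$. Define the convex function
\begin{align*}
\omega(\xi)=\begin{cases}a[\|\xi\|-2r]_+^2/r,&\|\xi\|\le4r,\\4a(\|\xi\|-3r),&\|\xi\|\ge4r,\end{cases}
\qquad\text{so that}\quad[\|\xi\|-3r]_+\le\omega(\xi)\le4a\|\xi\|.
\end{align*}
Finally, set
\begin{align*}
h_0(x)&=4a\|x\|-460ar,\qquad h_p(x)=\max\{\omega(\xi_p),\psi_p(x)\}+50a\,q_p^\top\xi_p,\\
\kappa(x)&=\max_{p,t}\,[z_{p,t}^\top x-r/\sqrt m]_+.
\end{align*}
For $c=1,\dots,2k$, we use the two constraints
\begin{align}
g^{c,\pm}(x,s)=\max\Big\{h_0(x),\ \max_{p\ge1}\big(h_p(x)\pm\varphi_p^c(x)\big)\Big\}+\kappa(x)-s.\label{gmax}
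\end{align}
The other $C-4k$ constraints are identically $-1$.

On the shell, $\omega\ge ar>\psi_p$, and in its interior the Hessian of $\omega$ is at least $2a/(3r)$ times the identity. Off the shell, $\varphi_p^c$ is locally affine. Hence $h_p\pm\varphi_p^c$ is locally convex everywhere, and so the constraints are convex. Their Lipschitz constants and their values on $\X_0$ are bounded by absolute constants. Moreover,
\begin{align}
h_p(x)\le h_0(x)+50a\,q_p^\top x,\label{gate}
\end{align}
which shows that $g^{c,\pm}(0,1)\le-1$.

The balls $\mathcal B_p=\{\|\xi_p\|\le4r\}$ are disjoint. On $\mathcal B_p$, we have $h_p-|\varphi_p^c|\ge-204ar$ and $h_0\le-404ar$. By \eqref{gate}, also $h_{p'}\le-204ar$ there for $p'\ne p$. Thus, with $h=\max_{p\ge0}h_p$, we have $h=h_p$ on $\mathcal B_p$, and everywhere
\begin{align}
g^{c,\pm}(x,s)=h(x)+\kappa(x)-s\pm\sum_p\varphi_p^c(x).\label{gsum}
\end{align}

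\textit{2) The losses and their optimizers:} Let $\gamma=5r\sqrt k\le1$. In the $t$-th period of phase $p$, the loss is
\begin{align*}
f_{p,t}(x,s)=\tfrac12\|\xi_p\|^2+\tfrac12s^2+s-(50a\,q_p+\gamma u_{p,1}+z_{p,t})^\top\xi_p.
\end{align*}
It satisfies Assumption \ref{A1} with $\varrho=L=1/2$ and an absolute $D$. Dropping the index $p$, we claim that its minimizer over $\X$ is given, for every $t$, by
\begin{align*}
s=0,\qquad\xi^\circ=\frac r{\sqrt k}\sum_ju_j+\frac r{\sqrt m}\sum_{t'}z_{t'}.
\end{align*}
Indeed, $\|\xi^\circ\|=\sqrt2r$, so near this point $\omega=0$ and $\varphi=A\xi$. At the point itself, $A\xi^\circ=0$ and $\psi=\kappa=0$, so all $4k$ constraints are active. Since $4r\sqrt k\le1$, the vector $50aq+4r\sqrt k\,\nabla\psi+z_t$ is a subgradient of $h+\kappa$ there. Adding it to $\nabla_xf_{p,t}$ gives
\begin{align*}
\frac r{\sqrt k}\sum_ju_j-5r\sqrt k\,u_1+4r\sqrt k\,u_k=-A^\top\mu^\circ,\qquad\mu^\circ\triangleq\frac{2r}{\sqrt k}\sum_{j<k}(5k-j)w_j.
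\end{align*}
By \eqref{small}, $\|\mu^\circ\|_1\le\sqrt{2k}\cdot10rk\le1$. Hence $\mu^\circ=\lambda^+-\lambda^-$ for nonnegative multipliers $\lambda^\pm$ of total mass one. By \eqref{gsum}, these multipliers satisfy the Karush--Kuhn--Tucker conditions in both $x$ and $s$, which proves the claim.

The optimal value is $-r^2-r/\sqrt m$. The optimizers of different phases are orthogonal and have norm $\sqrt{102}\,r<1$. Therefore, $\Pi\le15rI/m\le P$.

\textit{3) Choosing the vectors:} Let $\mathcal V$ be the current span of the $x$-parts of all decisions and all inputs $y$ to \eqref{step}, together with all vectors $q,u,z$ chosen so far. Each new vector $q$, $u$, or $z$ is chosen orthogonal to $\mathcal V$. This is possible because at most $(K+1)I+2(K+2)I\le8KI$ vectors ever enter the span.

After the first decision of phase $p$, we choose $q_p$ and $u_{p,1}$ and call the phase \emph{open}. After its $t$-th decision, we choose $z_{p,t}$ and reveal $f_{p,t}$. Consider the $j$-th Lagrangian step taken while the phase is open, where $j\le K(m-1)<k$. Let $\mu_j=\lambda^+-\lambda^-$ be the difference of its multipliers on the constraints $g^{c,+}$ and $g^{c,-}$. We choose $w_{p,j}$ orthogonal to $\mu_1,\dots,\mu_j$ and to the earlier $w_{p,l}$. We then answer the step, and only afterwards choose $u_{p,j+1}$. After the last decision of the phase, we choose its remaining vectors, keeping the new $w_{p,l}$ orthogonal to all its $\mu_j$, and close the phase.

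We verify that every answer is determined by the vectors already chosen. Fix a step, the current $\mathcal V$, and any completion of the choices. Delete from \eqref{gmax} all unopened phases, all terms of $\kappa$ with unchosen $z_{p,t}$, and the term $\psi_p$ of the open phase, if there is one.

These deletions preserve convexity and the form \eqref{gsum}, by the arguments in part 1. They can only decrease the constraints, and they change nothing for $x\in\mathcal V$:
\begin{itemize}
\item For an unopened phase, $q_p^\top x=0$, so $\varphi_p(x)=0$ and $h_p(x)\le h_0(x)$ by \eqref{gate}.
\item For an unchosen $z_{p,t}$, we have $z_{p,t}^\top x=0$.
\item For the open phase, $u_{p,k}^\top\xi_p=0$, so $\psi_p(x)\le(\|\xi_p\|-3r)/(4\sqrt k)\le\omega(\xi_p)$.
\end{itemize}
By \eqref{gsum}, the reduced objective of the step involves the matrix of the open phase only through
\begin{align*}
A_p^\top\mu_j=\frac12\sum_{l<j}(w_{p,l}^\top\mu_j)(u_{p,l}-u_{p,l+1})\in\mathcal V.
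\end{align*}
This objective is therefore already determined. Both it and $\X_0$ are invariant under reflecting $x$ across $\mathcal V$, so its unique minimizer has $x\in\mathcal V$. The true objective is no smaller anywhere and is equal at this point, so it has the same minimizer. There, $A_p\xi_p$ depends only on $u_{p,l}$ and $w_{p,l}$ with $l\le j$. Hence the returned constraint values are determined as well.

\textit{4) The regret:} The $t$-th decision $(x,s)$ of phase $p$ satisfies $z_{p,t}^\top\xi_p=0$. By \eqref{gsum}, $\frac12(g^{1,+}+g^{1,-})\ge h_p-s$. At this decision,
\begin{align*}
f_{p,t}+\tfrac12(g^{1,+}+g^{1,-})\ge\omega(\xi_p)-\gamma\|\xi_p\|\overset{(a)}\ge-3\gamma r\overset{(b)}\ge-\frac r{2\sqrt m},
\end{align*}
where $(a)$ uses $\omega(\xi)\ge[\|\xi\|-3r]_+$ and $\gamma\le1$, and $(b)$ uses \eqref{small} and $m\le k$. The left side thus exceeds the optimal value by at least $r/(2\sqrt m)$. Summing over all slots,
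\begin{align*}
\REd(T)+\max_c[\VO^c(T)]_+\ge\frac{Tr}{2\sqrt m}=\frac{\Tm P\sqrt m}{60}.
\end{align*}
Since $\Gamma(P)\le4\sqrt m$, the theorem follows. \hfill$\blacksquare$

\section{Discussion on the Performance Bounds}\label{discuss}

Since $P\,\Gamma(P)$ is increasing and $\Gamma(P)$ is nonincreasing, Theorems \ref{T-dyn}--\ref{T-low} give the following.

\begin{corollary}
For the parameters and constants of Theorem \ref{T-low}, consider deterministic algorithms that guarantee $\VO^c(T)\le0$ for all $c$. Their minimax dynamic regret over instances with $\Pi\le P$ is $\tilde\Theta(\Tm P\,\Gamma(P))$. In particular, up to logarithmic factors, $\min\{C,(I/P)^{2/3}\}$ Lagrangian steps per period are necessary and sufficient to match the regret $\Tm P$ attainable with exact projections.
\end{corollary}

In the parameters of \cite{PQGA}, our upper bounds read as follows.

\begin{corollary}
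Let $K=1$, $\Tm=O(1)$, and $\Pi=O(T^\nu)$ with $\nu\in[0,1]$. Without knowledge of $\nu$, and for arbitrary $\Pi_T$ and $\Pi_\nabla$, PAGA yields
\begin{align*}
\REd(T)=\tilde O\big(\min\{\sqrt C\,T^\nu,\ T^{\frac{1+4\nu}5}\}\big),\qquad\REs(T)=O(\log T),\qquad\VO^c(T)\le0.
\end{align*}
\end{corollary}

For example, the periods in one experiment of \cite{PQGA} alternate between $8$ and $4$ slots. Then $\Pi_T=\Theta(T)$ and the regret bounds of PQGA are at least linear, while ours are unaffected.

\begin{remark}\label{R-slater}
Suppose $x'$ is unknown. Starting from any $y\in\X_0$, while some $g^c(y)>-\epsilon/2$, take a step from $y$ with multiplier $\iota=\epsilon/(4\beta^2)$ on $g^c$ alone. As in \eqref{sub}, $(y-y^+)^\top(y^+-x')\ge\iota(\epsilon/2-\iota\beta^2)$. Hence $\|y-x'\|^2$ decreases by at least $\epsilon^2/(8\beta^2)$. After $O(1)$ periods, we hold a point with margin $\epsilon/2$ and can start PAGA. This adds $O(\Tm)$ to both regrets and to the violation.
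\end{remark}

\begin{remark}
When $\Pi_\nabla=\sum_i\|T_i\nabla\bar f_i(x_i^\circ)\|^2$ is small, the second dynamic regret bound of \cite{PQGA} has no logarithmic factor. This can be retained. Let $y$ minimize $\bar f_i$ over $\X_0$, which requires no Lagrangian step. Then $\|y-x_i^\circ\|\le\|\nabla\bar f_i(x_i^\circ)\|/\varrho$ and $\|\mathcal R(y)-x_i^\circ\|\le(1+\beta R/\epsilon)\|y-x_i^\circ\|$. Close frames at $4\Tm$ instead of $3\Tm$, and use the fourth period to compute $\mathcal R(y)$ for the latest loss. By smoothness, playing this point in the next frame gives dynamic regret $O(\Tm(P+\Pi_\nabla))$. Mixing it with $\hat x_k$ by exponential weights on $U_kF_k/\Tm$, as in Lemma \ref{L-sur}, preserves feasibility and attains the better of the two regrets up to $O(\Tm)$.
\end{remark}

\section{Conclusions}\label{concl}

We have characterized, up to logarithmic factors, the dynamic regret of constrained OCO with periodic updates when the constraints are accessed through Lagrangian steps. PAGA attains this rate together with logarithmic static regret and feasibility in every slot, for arbitrarily varying periods of bounded length. The lower bound concerns deterministic algorithms in high dimension. Its extension to randomized algorithms, the exact logarithmic factors, and an anchor solver with low arithmetic cost remain open.

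\end{document}
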